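\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\newcommand{\sdd}{\textsc{sdd}}
\newcommand{\Ot}{\widetilde{O}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{On One-Sided SDD Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite element matrix may have no good \sdd{} approximation. We show that a fast solver can often do without one. Let $A$ be given as a sum of positive semidefinite element matrices of bounded size, and let $B\preceq A$ be a given \sdd{} matrix with the same null space. A randomized algorithm, in exact arithmetic, solves systems in $A$ in time nearly linear in the input size \emph{plus} $\sum_i\sqrt{\lambda_i}$, where the $\lambda_i$ are the generalized eigenvalues of $(A,B)$. The classical bound is the input size \emph{times} $\max_i\sqrt{\lambda_i}$. We deduce a nearly linear solver for matrices that lie between a sparse graph Laplacian and its maximum spanning tree. We also deduce one for Dirichlet problems with arbitrarily strong anisotropy on unaligned quasi-uniform meshes, in three or any fixed number of dimensions. There the strong direction must be constant, or be given by a Lipschitz divergence-free field whose lines leave the domain in bounded time.
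\end{abstract}
\maketitle

\section{Introduction}

The solvers of~\cite{ACST09,BHV08} replace a scalar elliptic finite element matrix $A$ by a symmetric diagonally dominant (\sdd) matrix $B$, and precondition $A$ with a fast solver for $B$. For an input of size $m$ they take about $m\sqrt{\kappa(A,B)}$ operations, where $\kappa(A,B)$ is the ratio of the extreme finite generalized eigenvalues. Avron, Shklarski and Toledo~\cite{AST09} found the limit of this approach: for a flat triangle, $\kappa(A,B)$ is large for every $B$. Strong anisotropy that is not aligned with the mesh creates the same kind of element.

This paper shows that a different quantity bounds the cost of solving. It can be small when no good approximation exists.

\begin{defn}
Let $R$ and $S$ be symmetric positive semidefinite, with $\operatorname{null}(S)\subseteq\operatorname{null}(R)$. Let $\lambda_1(R,S)\geq\lambda_2(R,S)\geq\cdots$ be the finite generalized eigenvalues of $(R,S)$, with multiplicity. The \emph{root trace} of the pair is
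\[
\tau(R,S)=\sum_i\sqrt{\lambda_i(R,S)}\;.
\]
\end{defn}

Suppose that $A$ is given as a sum of elements of bounded size, together with an \sdd{} matrix $B\preceq A$ that has the same null space. We solve systems in $A$ in $\Ot(m+\tau(A,B))$ operations per digit (Theorem~\ref{thm:main}). Nothing is assumed about geometry, dimension or separators. Section~\ref{sec:small} gives two algebraic consequences. Each element is charged for its own inapproximability rather than for that of the worst element. Also, if a Laplacian bounds $A$ from above, then only its maximum spanning tree needs to bound $A$ from below.

Section~\ref{sec:aniso} applies the theorem to anisotropic Dirichlet problems on quasi-uniform meshes. The strong direction must come from a divergence-free field. When its lines are open, in the senses made precise there, the work is nearly linear whatever the anisotropy ratio. This covers the three-dimensional matrices of Section~\ref{sec:example}, for which no \sdd{} matrix is asymptotically a better preconditioner than the identity.

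\subsection{Earlier Work}

Recursive preconditioning by sampling and elimination comes from Laplacian solvers~\cite{ST14,KMP14}; scaling up the easy part before sampling is an idea of~\cite{KMP14}. Spielman and Woo~\cite{SW09} used the whole generalized spectrum to count conjugate gradient iterations, but each iteration still costs $m$. Lee and Sidford~\cite{LS13} and Cohen et al.~\cite{CKM14} bound the work by sums of fractional powers of the stretches of individual edges. For $R=\sum_e c_ec_e^T$ the corresponding quantity is $\sum_e(c_e^TS^{+}c_e)^{1/2}$. It is never smaller than $\tau(R,S)$, and it can be polynomially larger: if $R=I$ and $S$ is a grounded path, the two are of order $n^{3/2}$ and $n\log n$.

The closest result in spirit is that of Derezi\'nski and Sidford~\cite{DS25}. They use recursive preconditioning to solve dense systems in at least quadratic time, governed by power means of the spectrum. The algorithm of~\cite{JLM23} finds a two-sided Laplacian approximation when one exists.

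For anisotropy that is not aligned with the mesh, Yu, Xu and Zikatanov~\cite{YXZ13} prove uniform convergence of a two-level method on rotated uniform planar grids. Practical methods for plasma problems appear in~\cite{WSGT23,VWS24}. We know of no earlier nearly linear bound in three dimensions that is uniform in the anisotropy on arbitrary quasi-uniform meshes.

\subsection{Conventions}

We count exact arithmetic operations, including square roots and the drawing of random numbers. We write $\Ot(x)$ for $x\log^{O(1)}(2+x)$, and $A[u]$ for $u^TAu$. The notation $A\approx_\delta B$ means $e^{-\delta}B\preceq A\preceq e^{\delta}B$.

An \emph{$\alpha$-preconditioner} for $A$ is a symmetric linear operator $Z$ such that
\[
\alpha^{-1}A^{+}[f]\leq Z[f]\leq A^{+}[f]\qquad\text{for all }f\in\operatorname{range}(A).
\]
With it, conjugate gradients reduce the $A$-norm of the error by a factor $\eta<1/2$ in $O(\sqrt{\alpha}\log(1/\eta))$ iterations.

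\section{\label{sec:example}Inapproximability of Assembled Matrices}

The example in~\cite{AST09} concerns a single element. The next one shows that the obstruction can survive assembly, in the strongest possible form.

\begin{example}\label{ex:cube}
Let $N$ be large and even, and divide $[0,N]^3$ into unit cubes. Split every square face along a diagonal, and join the faces of each cube to its center. This gives $n=12N^3$ tetrahedra. Let $A$ be the matrix of linear elements, with Dirichlet conditions, for the energy
\[
\int u_x^2+\epsilon u_y^2+\epsilon u_z^2\;,\qquad 0<\epsilon\leq N^{-2}.
\]
After rescaling $x$, this is the Poisson problem on a mesh of flat tetrahedra. The Poincar\'e inequality in $x$ gives $\kappa(A,I)=O(N^2)$. We show that $\kappa(A,B)=\Omega(N^2)$ for every nonsingular \sdd{} matrix $B$.

Let $g(y)=\operatorname{dist}(y,2\mathbb{Z})$ and $\sigma(x,z)=\sin(\pi x/N)\sin(\pi z/N)$. Let $u$ be the vector of nodal values of $\sigma g$. On each cube $g$ is linear and $\sigma$ varies by $O(1/N)$. Hence $u_x=O(1/N)$ and $u_y,u_z=O(1)$, so $A[u]=O(N)$.

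Let $v_i=\min(u_i,1/4)$. A constant fraction of the cubes have $\sigma\geq1/2$ throughout. In such a cube, $v=g/4$ at the corners and $v=1/4$ at the center. Thus $v=1/8$ at the midpoints of the two faces orthogonal to the $x$ axis, and $|v_x|=1/4$ in the tetrahedra on these faces. So $A[v]=\Omega(N^3)$.

The form $B[w]$ is a nonnegative combination of terms $w_i^2$ and $(w_i\pm w_j)^2$. Since $0\leq v_i\leq u_i$ and $|v_i-v_j|\leq|u_i-u_j|$, we have $B[v]\leq B[u]$. Therefore
\[
\kappa(A,B)\geq\frac{A[v]}{B[v]}\cdot\frac{B[u]}{A[u]}=\Omega(N^2)\;.
\]
The bound $m\sqrt{\kappa(A,B)}$ is thus at least of order $n^{4/3}$. Theorem~\ref{thm:flow} solves these systems in $\Ot(n)$ operations per digit.
\end{example}

\section{A Solver Governed by the Root Trace}

The following theorem is the main result.

\begin{thm}\label{thm:main}
Let $S$ be an \sdd{} matrix. Let $R=\sum_e c_ec_e^T$, where each given vector $c_e$ has at most $s$ nonzeros, and assume that $\operatorname{null}(S)\subseteq\operatorname{null}(R)$. Let $m$ be the dimension plus the number of nonzeros in $S$ and in the $c_e$, and let $\tau=\tau(R,S)$.

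There is a randomized algorithm that, with probability at least $1-1/m$, constructs an $O(\log(2+\tau))$-preconditioner for $S+R$ in $\Ot(m+s\tau)$ operations. Applying the preconditioner takes $\Ot(m+s\tau)$ operations. The algorithm does not need to know $\tau$.
\end{thm}

Suppose that $A$ is a sum of positive semidefinite elements of bounded size, and that $B\preceq A$ is \sdd{} with the same null space. Factor the elements and take $R=A$, $S=B$. Since $A\preceq A+B\preceq2A$, we can solve systems in $A$ to accuracy $\eta$ in $\Ot(m+\tau(A,B))\log(1/\eta)$ operations.

The proof passes through the matrices
\[
A_j=4^jS+R\;,\qquad j=0,1,2,\ldots
\]
Only about $\tau/2^j$ of the vectors $c_e$ matter in $A_j$, and the unknowns that they do not touch can be eliminated. Since $A_j\preceq A_{j+1}\preceq4A_j$, two calls to level $j+1$ are just enough to serve level $j$. Each level $j\geq1$ therefore costs about $s\tau$ in total. There is no constant factor to spare in this balance, so all approximations must be accurate to a factor close to $1$.

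\subsection{Reductions and Tools}

We may assume that $S$ is nonsingular and has no positive off-diagonal entry. To see this, use Gremban's doubling~\cite{Gremban96}, with unknowns $u^+$ and $u^-$. Replace a term $(u_i+u_j)^2$ of $S[u]$ by $(u_i^+-u_j^-)^2+(u_i^--u_j^+)^2$, and copy every other term to both $u^+$ and $u^-$. Let $R$ act on $(u^+-u^-)/\sqrt2$. In the coordinates $(u^+\mp u^-)/\sqrt2$ the new pair has the form $(R\oplus0,S\oplus S^{*})$.

The null space of the doubled matrix is spanned by the indicators of some of its connected components. Fix one unknown to zero in each of them. These steps preserve $\tau$ and the values $(S+R)^+[f]$ on the range, and they change $m$ and $s$ by constant factors.

We write $S/V$ for the Schur complement of $S$ onto an index set $V$, so that $(S/V)^{-1}=(S^{-1})_{VV}$. We use three known results. Each fails with probability at most $\zeta$, and the costs in the first two carry an extra factor $\log^{O(1)}(1/\zeta)$.

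\begin{enumerate}
\item[(F1)] \cite{ST14} Given an $S$ as above with $m$ nonzeros, one can construct a symmetric linear operator $X\approx_\delta S^{-1}$. Constructing and applying it take $\Ot(m\log(1/\delta))$ operations.
\item[(F2)] \cite{DKPRS17} In $\Ot(m\delta^{-2})$ operations one can compute a matrix $S'\approx_\delta S/V$ of the same type, with $O(|V|\delta^{-2}\log(m/\zeta))$ nonzeros. (The cited result is for Laplacians. Add a ground vertex and include it in $V$.)
\item[(F3)] \cite{SS11,Tropp12} Let $\omega_e\geq A_j^{-1}[c_e]$, and let $p_e=\min(1,C\delta^{-2}\log(m/\zeta)\,\omega_e)$ for a suitable absolute constant $C$. Form $R'$ by keeping each term of $R$ independently with probability $p_e$ and weight $1/p_e$. Then $4^jS+R'\approx_\delta A_j$.
\end{enumerate}

In the rest of this section, $\lambda=\lambda_1(R,S)$.

\subsection{One Level of the Recursion}

The first lemma turns a preconditioner on a small index set into one on a larger set. It is essential that the former is called only once.

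\begin{lem}\label{lem:lift}
Let $V\subseteq U$ be index sets, let $k,\alpha\geq1$, and let $0<\delta\leq1/20$. Suppose that $X\approx_{2\delta}(S^{-1})_{UU}$ and $S'\approx_\delta S/V$. Suppose that $R'\succeq0$ is supported on $V$ and that $kS+R'\approx_\delta kS+R$. Let $Z$ be an $\alpha$-preconditioner for $H=kS'+R'$, and put $G=((kS+R)^{-1})_{UU}$. Then there is a symmetric operator $M$ with
\[
e^{-7\delta}\alpha^{-1}G\preceq M\preceq e^{7\delta}G\;.
\]
Applying $M$ takes one call to $Z$ and $O(\log(\alpha(2+\lambda)/\delta))$ multiplications by $X$ and $S'$.
\end{lem}

\begin{proof}
Let $P$ be the restriction from $U$ to $V$, and let $Y=PXP^T$. Then $Y^{-1}\approx_{3\delta}S'$. For a symmetric matrix $W$ on $V$, define
\[
M(W)=k^{-1}\left(X-XP^TWPX\right)+XP^TWZWPX\;.
\]
If $V$ is empty, this means $M(W)=X/k$.

We first take $W=Y^{-1}$. The matrix $Q=X^{1/2}P^TY^{-1/2}$ has orthonormal columns. Splitting the space into its range and the orthogonal complement gives
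\[
(kX^{-1}+P^TR'P)^{-1}=k^{-1}X^{1/2}(I-QQ^T)X^{1/2}+XP^TY^{-1}Z_*Y^{-1}PX\;,
\]
where $Z_*=(kY^{-1}+R')^{-1}$. The left side is $\approx_{3\delta}G$. The first term on the right is semidefinite, and it equals the first term of $M(Y^{-1})$. Since $Z_*\approx_{3\delta}H^{-1}$, we obtain
\begin{equation}\label{eq:exact}
e^{-6\delta}\alpha^{-1}G\preceq M(Y^{-1})\preceq e^{6\delta}G\;.
\end{equation}
Moreover, $kS+R\preceq k(1+\lambda)S$ and $e^{8\delta}<2$, so
\begin{equation}\label{eq:floor}
M(Y^{-1})\succeq\frac{X}{2k\alpha(1+\lambda)}\;.
\end{equation}

We now replace $Y^{-1}$ by $W=\sum_{i=0}^{t-1}(I-S'Y)^iS'$. Put $\widehat W=Y^{1/2}WY^{1/2}$ and $\widehat Z=kY^{-1/2}ZY^{-1/2}$. Then
\[
M(W)=k^{-1}X^{1/2}\left(I-Q\widehat WQ^T+Q\widehat W\widehat Z\widehat WQ^T\right)X^{1/2}.
\]
The matrix $I-\widehat W=(I-Y^{1/2}S'Y^{1/2})^t$ has norm at most $2^{-t}$. Also $0\preceq\widehat Z\preceq2I$, because $Z\preceq(kS')^{-1}$. Hence
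\[
\pm\left(M(W)-M(Y^{-1})\right)\preceq7\cdot2^{-t}X/k\;.
\]
Choose $t$ with $2^t\geq28\alpha(1+\lambda)/\delta$. By~\eqref{eq:floor}, $M(W)\approx_\delta M(Y^{-1})$. The lemma now follows from~\eqref{eq:exact}.
\end{proof}

The second lemma is the quadratic Chebyshev step of Axelsson and Vassilevski~\cite{AV89}. It removes a factor of $4$ from the condition number, up to an additive constant.

\begin{lem}\label{lem:cheb}
Let $H$ be positive definite, and let $aH^{-1}\preceq M\preceq bH^{-1}$ with $0<a\leq b$. Then
\[
Z=\frac{4}{(a+b)^2}\bigl((a+b)M-MHM\bigr)
\]
is a $(1+b/(4a))$-preconditioner for $H$.
\end{lem}

\begin{proof}
The polynomial $4x(a+b-x)/(a+b)^2$ maps $[a,b]$ into $[4ab/(a+b)^2,1]$. Apply it to $H^{1/2}MH^{1/2}$, and note that $(a+b)^2/(4ab)\leq1+b/(4a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $R\neq0$. Let $C_R$ be the matrix with rows $c_e^T$, and let $X\approx_{1/10}S^{-1}$. A logarithmic number of steps of the randomized power method on $C_RXC_R^T$ yields a number $\bar\lambda\in[\lambda,4\lambda]$. Let $L\geq1$ be the least integer with $4^L\geq20L\bar\lambda$, and let $\delta=1/(20L)$. Since $\sqrt\lambda\leq\tau$,
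\[
L=O(\log(2+\tau))\qquad\text{and}\qquad2^L=\Ot(1+\tau)\;.
\]
The construction has $O(L)$ randomized steps. We run each with failure probability a small multiple of $1/(mL)$, and we assume that all succeed. In this proof, $\pi$ denotes factors of the form $\log^{O(1)}(2+m+\tau)$.

We construct levels $j=L,L-1,\ldots,0$. Level $j$ consists of:
\begin{itemize}
\item an index set $V_j$, which contains $V_{j+1}$ if $j<L$;
\item a weighted sum $R_j$ of terms of $R$, supported on $V_j$, with $4^jS+R_j\approx_\delta A_j$;
\item a matrix $S_j\approx_\delta S/V_j$;
\item an $\alpha_j$-preconditioner $Z_j$ for $H_j=4^jS_j+R_j$.
\end{itemize}
These conditions imply that $H_j^{-1}\approx_{2\delta}(A_j^{-1})_{V_jV_j}$. Since $R\preceq\delta4^LS$, we can start with $V_L=\emptyset$, $R_L=0$ and $\alpha_L=1$.

Suppose that level $j+1$ has been built, and put
\[
a=\frac{e^{-9\delta}}{4\alpha_{j+1}}\;,\qquad b=e^{9\delta}\;,\qquad
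\alpha_j=1+\frac{b}{4a}=1+e^{18\delta}\alpha_{j+1}\;.
\]
By the choice of $\delta$, every $\alpha_j$ is at most $e(L+1)$.

\emph{Sampling.} For $j=0$, let $V_0$ be the set of all indices, $R_0=R$ and $S_0=S$. For $j\geq1$, apply Lemma~\ref{lem:lift} to level $j+1$, with $k=4^{j+1}$, with $U$ the set of all indices, and with $X$ from (F1). Since $A_j\preceq A_{j+1}\preceq4A_j$, the resulting operator satisfies $aA_j^{-1}\preceq M\preceq bA_j^{-1}$. Write $A_j=\Gamma^T\Gamma$, where $\Gamma$ has $O(m)$ nonzeros. Then
\[
a^2A_j^{-1}[c_e]\leq\|\Gamma Mc_e\|^2\leq b^2A_j^{-1}[c_e]\;.
\]
As in~\cite{SS11}, a Gaussian projection with $O(\log(mL))$ rows estimates all the numbers $\|\Gamma Mc_e\|^2$ within a factor of $2$. It needs one application of $M$ per row. This gives upper bounds $\omega_e\geq A_j^{-1}[c_e]$ that are too large by at most $O(L^2)$.

The root trace enters through the inequality $\lambda_i+4^j\geq2^{j+1}\sqrt{\lambda_i}$:
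\[
\sum_eA_j^{-1}[c_e]=\operatorname{tr}(A_j^{-1}R)=\sum_i\frac{\lambda_i}{\lambda_i+4^j}\leq\frac{\tau}{2^{j+1}}\;.
\]
By (F3) and a Chernoff bound, we obtain an $R_j$ with at most $\pi(1+2^{-j}\tau)$ terms. We store it as a list of these terms. Let $V_j$ be the union of $V_{j+1}$ and their supports, and compute $S_j$ from $S$ by (F2). For $j\geq1$, the total size of $V_j$, $R_j$ and $S_j$ is at most $\pi s(1+2^{-j}\tau)$.

\emph{The preconditioner.} Apply (F1) to $S_j$, which gives $X_j\approx_{2\delta}(S^{-1})_{V_jV_j}$. Apply Lemma~\ref{lem:lift} to level $j+1$ again, now with $U=V_j$ and $X=X_j$. The resulting operator satisfies $aH_j^{-1}\preceq M\preceq bH_j^{-1}$. Lemma~\ref{lem:cheb} then gives the required $Z_j$.

\emph{The cost.} One application of $Z_j$ calls $Z_{j+1}$ twice. Its other work is at most $\pi$ times the size of level $j$. Hence $Z_0$, and every other $Z_j$, can be applied in
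\[
\pi m+\pi\sum_{j=1}^{L}2^js(1+2^{-j}\tau)=\Ot(m+s\tau)
\]
operations. Building a level takes $O(\log(mL))$ such applications and $\pi m$ further operations. Finally, $H_0=S+R$ and $\alpha_0=O(L)$. \qed

\section{\label{sec:small}Matrices with a Small Root Trace}

The first consequence replaces the worst element by the average element.

\begin{cor}\label{cor:elements}
Let $A=\sum_eA_e$ be a sum of elements of bounded size. Suppose that we are given \sdd{} matrices $B_e$ with $B_e\preceq A_e\preceq\kappa_eB_e$ and $\kappa_e\geq1$. Then a consistent system in $A$ can be solved to accuracy $\eta$, with high probability, in $\Ot\left(\sum_e\sqrt{\kappa_e}\right)\log(1/\eta)$ operations.
\end{cor}

\begin{proof}
Let $B=\sum_eB_e$ and write $A_e=C_e^TC_e$. Then $\tau(A,B)$ is the nuclear norm of the matrix with block rows $C_e(B^{+})^{1/2}$. Each block has bounded rank and norm at most $\sqrt{\kappa_e}$. The triangle inequality gives $\tau(A,B)=O(\sum_e\sqrt{\kappa_e})$.
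\end{proof}

The second consequence assumes no good two-sided approximation at all. Its proof uses Vaidya's partition of a maximum spanning tree; see~\cite{BGHNT}.

\begin{cor}\label{cor:tree}
Let $B$ be the Laplacian of a connected weighted graph with at most $m$ edges, and let $K$ be the Laplacian of a maximum spanning tree of that graph. If $K\preceq A\preceq\kappa B$ with $\kappa\geq1$, then
\[
\tau(A,K)\leq\sqrt{8\kappa}\,m(1+\ln m)\;.
\]
Hence, given $K$ and given $A$ as a sum of $O(m)$ semidefinite elements of bounded size, a consistent system in $A$ can be solved to accuracy $\eta$, with high probability, in $\Ot(m\sqrt\kappa)\log(1/\eta)$ operations.
\end{cor}

\begin{proof}
Fix $i\geq1$ and let $D=2m/i$. Define the volume of a set of vertices to be the sum of their unweighted degrees in the graph. Root the tree and process it from the leaves up. Mark a vertex if it, together with the descendants that it reaches through unmarked vertices, has volume greater than $D$. Fewer than $i$ vertices are marked. Every component of the tree that remains when they are deleted has volume at most $D$.

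Let $u$ vanish at the marked vertices, and let $vw$ be an edge of the graph. Then $u_v-u_w$ is a signed sum of differences along at most two subpaths of the tree path from $v$ to $w$. Each subpath starts at $v$ or $w$ and stays in one component, except possibly for its last vertex. So each has at most $D$ edges, and each tree edge lies on at most $D$ such subpaths in total. The edges of the tree path are at least as heavy as $vw$. The Cauchy--Schwarz inequality therefore gives $B[u]\leq2D^2K[u]$.

By the Courant--Fischer theorem, $\lambda_i(A,K)\leq8\kappa(m/i)^2$. It remains to sum the square roots.
\end{proof}

\section{\label{sec:aniso}Strong Anisotropy on Unaligned Meshes}

Let $\Omega\subset\mathbb{R}^d$ be a polyhedron with a conforming mesh of $n$ simplices. We assume that the mesh is quasi-uniform. It is scaled so that the diameters of the elements are at most $1$ and their inradii are at least $1/\Lambda$.

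Let $\mathcal V$ be the space of continuous piecewise polynomials of degree $p$ that vanish on $\partial\Omega$. Let $A$ be the matrix, in the Lagrange basis, of
\[
A[u]=\int_\Omega\nabla u\cdot\theta\nabla u\;,\qquad u\in\mathcal V,
\]
where $\theta(x)$ is a symmetric matrix. The element matrices are part of the input. In this section, constants may depend on $d$, $p$ and $\Lambda$.

\subsection{Flows}

\begin{defn}
A \emph{flow} is a vector field $b$, with $0<|b|\leq1$, that is constant on each element and has continuous normal components across interior faces. It is \emph{$\ell$-passing} if almost every trajectory spends at most $\Lambda$ units of time in any one element during any time interval of length $\ell$. A trajectory ends when it reaches $\partial\Omega$.
\end{defn}

A flow is divergence free, and the map that takes a trajectory from one face to the next preserves the flux measure. Hence almost every trajectory avoids the faces of codimension two. By Poincar\'e recurrence, almost every trajectory crosses only finitely many faces in a finite time. The motion along trajectories preserves volume.

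A constant field is $\infty$-passing, after enlarging $\Lambda$ if necessary. In any $\infty$-passing flow, almost every trajectory enters and leaves through $\partial\Omega$. The trajectories may be long and tangled, and no smoothness is required.

\begin{thm}\label{thm:flow}
Let $b$ be a given $\ell$-passing flow, and suppose that
\[
bb^T+\epsilon I\preceq\theta\preceq\Lambda I\;.
\]
With probability $1-O(1/n)$, one can construct an $O(\log w)$-preconditioner for $A$ in $\Ot(w)$ operations, and apply it at the same cost, where
\begin{enumerate}
\item[(a)] $w=n$, if $\ell=\infty$ and $\epsilon\geq0$;
\item[(b)] $w=n+n/(\ell\sqrt\epsilon)$, if $1\leq\ell\leq n$ and $\epsilon>0$.
\end{enumerate}
\end{thm}

Part (a) covers every constant semidefinite $\theta\neq0$: normalize $\theta$, and let $b$ be its leading unit eigenvector. In particular it covers the Poisson problem on every affine image of a quasi-uniform mesh, however flat the elements become.

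\begin{proof}
We change the unknowns to values at points on random trajectories. In these unknowns there is an \sdd{} lower bound with a small root trace.

\emph{The trajectories.} Let $\rho=C_0\log(2n)$, with $C_0$ a large constant. Draw seeds from a Poisson process of intensity $\rho/\ell$ in $\Omega$. Draw further seeds on the inflow boundary, with intensity $\rho$ times the flux. Follow each seed for time $\ell$ or until it leaves $\Omega$, and call the resulting polygonal path an \emph{arc}.

Let $t(x)$ be the time, possibly infinite, that the backward trajectory from $x$ takes to reach $\partial\Omega$. Since volume is preserved, the expected total time that the arcs spend in a set $Y$ is
\[
\rho\int_Y\left(\frac{\min(\ell,t(x))}{\ell}+\mathbf 1_{t(x)\leq\ell}\right)dx\;.
\]
For $\ell=\infty$ the integrand is to be read as $1$. In all cases the expectation lies between $\rho|Y|$ and $2\rho|Y|$. In the same way, the expected number of crossings of a face is at most $2\rho$ times the flux through it. So the expected cost of tracing the arcs is $O(\rho n)$. We restart if the cost exceeds twice this bound. This at most doubles the failure probabilities below, and $O(\log n)$ attempts suffice.

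Let $\nu=\binom{p+d}{d}$. In each element fix $\nu$ disjoint balls of constant radius, centered at the affine image of a fixed interior unisolvent set. If the radius is small enough, then interpolation at any choice of one point per ball is uniformly well conditioned.

An arc spends at most $\Lambda$ units of time in a ball. So the number of arcs that meet a given ball is Poisson with mean $\Omega(\rho)$. The number that meet a given element is Poisson with mean $O(\rho)$. Thus, with probability $1-O(1/n)$:
\begin{enumerate}
\item[(i)] every ball is met by an arc;
\item[(ii)] the arcs spend a total time $O(\rho)$ in every element;
\item[(iii)] the number $q$ of interior seeds is $O(\rho n/\ell)$, and it is $0$ in case (a).
\end{enumerate}
For each ball choose one arc, and one time at which that arc is in the ball. Call the resulting point a \emph{sample}. A vector $v\in\mathbb{R}^{\nu n}$ of values at the samples determines a polynomial $v_T$ on each element $T$. For $u\in\mathcal V$, let $Ju$ be its vector of values at the samples.

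\emph{The matrices.} Define $Ev\in\mathcal V$ as follows. At an interior Lagrange node $z$, its value is $v_T(z)$ for one fixed element $T\ni z$. At boundary nodes it is zero. Then $EJ=I$. Let
\[
R[v]=\sum_T\int_T\nabla v_T\cdot\theta\nabla v_T+\sum_T\sum_{z\in T}\bigl(v_T(z)-(Ev)(z)\bigr)^2,
\]
where $z$ runs over the Lagrange nodes. This is a sum of $O(n)$ semidefinite elements of bounded size and norm. It satisfies
\begin{equation}\label{eq:R}
R[Ju]=A[u]\qquad\text{and}\qquad A[Ev]\leq CR[v]\;.
\end{equation}

We next define two \sdd{} matrices. The form $F[v]$ has a term $(v_x-v_y)^2/(\rho t)$ for each pair $x,y$ of consecutive samples of an arc, where $t$ is the time between them. If an arc starts on $\partial\Omega$ and reaches its first sample $x$ after time $t$, then $F[v]$ also has the term $v_x^2/(\rho t)$. By the Cauchy--Schwarz inequality and (ii),
\[
F[Ju]\leq\frac1\rho\sum_{\text{arcs}}\int|b\cdot\nabla u|^2\,dt
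\leq C\sum_T\max_T|b\cdot\nabla u|^2\leq C'\int_\Omega|b\cdot\nabla u|^2 .
\]
The last step holds because $b\cdot\nabla u$ is a polynomial on each element.

The form $D[v]$ has a term $(v_x-v_y)^2$ for each pair of samples whose elements coincide or touch. It also has a term $v_x^2$ for each sample whose element touches $\partial\Omega$. Then $D$ is nonsingular, $D\preceq CI$, and $D[Ju]\leq C\int|\nabla u|^2$. Moreover,
\[
R\preceq CD\;.
\]
Indeed, each term of $R$ involves at most two touching elements. It either vanishes on constants or involves a single element that touches $\partial\Omega$.

Let $S=F+\epsilon D$. This matrix is nonsingular in both cases, and $S[Ju]\leq CA[u]$. Together with~\eqref{eq:R}, this gives
\[
(S+R)[Ju]\leq CA[u]\qquad\text{and}\qquad A[Ev]\leq C(S+R)[v]\;.
\]
In particular $A$ is nonsingular. Inserting these two inequalities into $A^{-1}[f]=\max_u(2f^Tu-A[u])$, and into the same formula for $S+R$, yields
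\[
C^{-1}A^{-1}\preceq E(S+R)^{-1}E^T\preceq CA^{-1}.
\]
This is the fictitious space lemma~\cite{Nep91}. By Theorem~\ref{thm:main}, it only remains to show that $\tau(R,S)=\Ot(w)$.

\emph{The root trace.} Fix $i\geq1$. On each arc with an interior seed, mark the first sample. Then walk along every arc, starting at that mark or at the boundary seed. Mark a sample whenever more than $n/i$ samples, or more than $\rho n/i$ units of time, have passed since the last mark or the start. There are $\nu n$ samples, and by (ii) the total time is $O(\rho n)$. So there are at most $q+C_1i$ marks, for an integer constant $C_1$.

Let $v$ vanish at the marks. A run of consecutive unmarked samples has at most $n/i$ members. Each member is joined in $F$ to the preceding mark, or to the boundary, by a path of resistance at most $\rho^2n/i$. Different runs use disjoint paths. Hence $\|v\|^2\leq(\rho n/i)^2F[v]$. Since $R\preceq CI$,
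\[
\lambda_{q+C_1i+1}(R,S)\leq C(\rho n/i)^2 .
\]
The eigenvalues with index greater than $q+C_1$ therefore contribute $O(\rho n\log(2n))$ to $\tau(R,S)$.

In case (b), each of the first $q+C_1$ eigenvalues is $O(1/\epsilon)$, because $R\preceq CD$. By (iii) they contribute $O(\rho n/(\ell\sqrt\epsilon))$. In case (a) we have $q=0$, and every sample is joined to the boundary by a path of resistance $O(\rho^2n)$. Thus $\lambda_1(R,S)=O((\rho n)^2)$, and the first $C_1$ eigenvalues contribute $O(\rho n)$.
\end{proof}

\subsection{Smooth Fields}

Smooth fields reduce to flows by interpolation. We state the result in physical units.

\begin{cor}
Fix a polyhedron $\Omega$, and a Lipschitz divergence-free field $\beta$ that is defined and nonzero on a neighborhood of $\overline\Omega$. Consider quasi-uniform meshes of width $h$ with $n$ elements, and suppose that the fluxes of $\beta$ through the faces are given. Let $\beta\beta^T+\epsilon I\preceq\theta\preceq\Lambda I$, with $\epsilon>0$. Then a system in $A$ can be solved to accuracy $\eta$, with high probability, in
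\[
\Ot(n)\,(1+h/\sqrt\epsilon)\log(1/\eta)
\]
operations. If all trajectories of $\beta$ leave $\Omega$ within a bounded time, the bound is $\Ot(n)\log(1/\eta)$ for every $\epsilon\geq0$. The constants may depend on $\Omega$ and $\beta$.
\end{cor}

\begin{proof}
We may assume that $|\beta|\leq1/2$ and that $h$ is small. Let $b$ be the lowest-order Raviart--Thomas interpolant of $\beta$. It is divergence free, hence constant on each element, and $|b-\beta|=O(h)$.

For a fixed physical time, a trajectory of $b$ that starts at $x$ advances in the direction $\beta(x)$ at a speed that is bounded below. In mesh units, $b$ is therefore an $\ell$-passing flow with $\ell$ proportional to $1/h$.

Let $A'$ be the matrix for the coefficient $\theta+h^2I$, which is at least a constant times $bb^T+h^2I$. Theorem~\ref{thm:flow}(b) applies to $A'$ with $w=O(n)$. Since $A\preceq A'\preceq(1+h^2/\epsilon)A$, the first bound follows.

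Under the additional hypothesis, integration along trajectories gives $\int u^2\leq C\int|\beta\cdot\nabla u|^2$ for $u\in\mathcal V$. The inverse inequality $h^2\int|\nabla u|^2\leq C\int u^2$ then gives $A'\preceq CA$.
\end{proof}

We end with a case that these results do not settle.

\begin{example}
For the triangle with nodes $(0,0)$, $(1,0)$ and $(1/2,\epsilon)$, every \sdd{} matrix $B$ with the same null space as the element matrix $A$ has $\kappa(A,B)\geq\epsilon^{-2}/4$~\cite{AST09}. Hence $\tau(A,B)\geq1/(2\epsilon)$ whenever $B\preceq A$, and Corollary~\ref{cor:elements} charges at least this much for each such element. Theorem~\ref{thm:flow} avoids the charge when flat elements arise by compressing a quasi-uniform mesh. We do not obtain a bound independent of $\epsilon$ for arbitrary arrangements of flat elements.
\end{example}

\end{document}
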